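\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{One lot AHEAD: the role of the triggering volume\\ in balanced \textit{ad-hoc} auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textit{ad-hoc} electronic auction design (AHEAD) of Derchu, Guillot, Mastrolia and Rosenbaum, the investor who triggers an auction must commit a minimal volume. We ask what this commitment does when it is far below the volume he would trade anyway. We consider a buyer and a seller with the same generic and sufficiently large target. We let the minimal order intensity tend to zero, and then the maximal one to infinity. In every symmetric Markov equilibrium, a single committed lot changes the whole auction. Without it, the book stays empty until the last moment. With it, all orders arrive at the start, the triggering investor trades as a Stackelberg leader, and the price moves against him by an amount of the order of the target. His cost is unchanged, while the other investor saves an amount of the order of the squared target. For an explicit range of larger commitments, all Markov equilibria have this Stackelberg outcome. Without commitment, the auction has several equilibria with different values.
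\end{abstract}

\section{Introduction}

\subsection{Existing models: strategic investors facing a deadline}

An auction gives buyers and sellers time to meet. If the book is visible, it also gives them time to react to each other. In \cite{JMR}, this interaction is modelled as a game in which a buyer and a seller control the intensities of their market orders. A Nash equilibrium is obtained there by extending the method of \cite{HM}. The AHEAD mechanism of \cite{DGMR} embeds such a game in a market where investors decide when auctions take place. To discourage needless auctions, whoever triggers one must put $\hat n$ lots into it.

Beyond existence, the equilibria of this auction have essentially been studied numerically. The experiments in \cite{DGMR} suggest that the equilibrium is unique, and that a commitment smaller than the investors' targets has a negligible effect.

Related games have been studied in economics. When quantities can be increased but not reduced, Stackelberg outcomes can arise although no leader is designated. This is shown for two-period games in \cite{Sal,RY}, where there may be several equilibria with different leaders. With increasing best responses and identical players, it is better to follow than to lead \cite{Gal}. Games with Poisson opportunities to move before a deadline are known as revision games \cite{KK}. The closest results to ours are those of \cite{CKLS}, where the deadline is shown to select an outcome in two-player common interest games and in generic $2\times2$ games with opposing interests. They do not cover the auction, in which moves are irreversible and the conflict over who leads recurs at many volumes.

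\subsection{One lot ahead}

Suppose that both investors want to trade about a thousand lots. Does it matter whether the one who triggers the auction has to commit one lot or none? In a sealed auction it cannot matter, since he would send this lot in any case.

In a visible auction, an investor can attract volume from the other side by sending more than his static best response. Both investors gain when one of them does so, and each wants the other to do it. We study whether a commitment that never binds can settle this conflict. That a small head start may decide a contest is an old idea from patent races \cite{FGST}. Here it decides who concedes.

\subsection{Contribution}

We consider balanced auctions, in which the two investors have the same remaining target $x$, taken outside a countable set. Let $I$ and $J$ be the volumes of the Stackelberg leader and follower. We have $I\geq J$, and $I-J$ grows linearly in $x$. We work with Markov equilibria and fast investors: the minimal intensity $\lambda_-$ is zero or tends to zero, and then the maximal intensity $\lambda_+$ tends to infinity.

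If $I=J$, commitments up to $I$ have no effect on the limiting outcome. If $I>J$, we obtain the following results.
\begin{itemize}
\item With $\hat n=0$, in every symmetric equilibrium, no order is sent before the last $O(1/\lambda_+)$ seconds. Both investors bear the leader's cost.
\item With any $\hat n\in\{1,\dots,I\}$, in every symmetric equilibrium, the book reaches its final state $(I,J)$ within $O(\log\lambda_+/\lambda_+)$ seconds. The triggering investor bears the leader's cost. The other bears the follower's cost, which is lower by an amount of order $x^2$.
\item There is an explicit $r^*\leq J$ such that, for $r^*\leq\hat n\leq I$, the previous conclusion holds in all equilibria, symmetric or not.
\item With $\hat n=0$, there are at least three equilibria with different values, also for small positive $\lambda_-$. Thus the uniqueness suggested by the experiments of \cite{DGMR} fails in general.
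\end{itemize}

Section \ref{sec:model} describes the auction and its Stackelberg benchmark. The equilibrium results are stated in Section \ref{sec:nash}, and Section \ref{sec:num} gives numerical values and consequences for market design. All proofs are in the Appendix.

\section{Model}\label{sec:model}

This section recalls the auction sub-game of \cite{DGMR}, with time counted from the trigger.

\subsection{Framework}

The auction lasts $h>0$ seconds. Player $a$ buys and Player $b$ sells. We write $Z_t\in\N^2$ for their volumes in the book at time $t$, commitments included, where $\N=\{0,1,\dots\}$. Thus $Z_0=(\hat n,0)$ if Player $a$ triggers the auction. Each player observes the book and controls the intensity of his unit orders, with values in $[\lambda_-,\lambda_+]$. Orders cannot be cancelled. In \cite{DGMR} one has $\lambda_->0$. We also allow $\lambda_-=0$.

A market maker with slope $K>0$ absorbs the imbalance. If $Z_h=(i,j)$ and $P^*_h$ is the efficient price, the auction clears at
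\[P^{auc}=P^*_h+\frac{i-j}{K}.\]

\subsection{Objectives}

Let $x$ and $y$ be the volumes that the players still need in order to be on target at the clearing time. In the notation of \cite{DGMR}, $x=v^a(\tau+h)-N^a_\tau$ and $y=v^b(\tau+h)-N^b_\tau$. With a penalty parameter $q>0$, the costs of Players $a$ and $b$ are
\[qh(i-x)^2+\frac{i(i-j)}K\qquad\text{and}\qquad qh(j-y)^2+\frac{j(j-i)}K .\]
Unless otherwise stated, $y=x$. We multiply the costs by $-K$ and set $\gamma=qhK$. The players then maximise the expectations of $u(Z_h)$ and $w(Z_h)$, where
\[u(i,j)=ij-f(i),\qquad w(i,j)=u(j,i),\qquad f(i)=i^2+\gamma(i-x)^2.\]
Each payoff is nondecreasing in the volume of the other player.

\subsection{The Stackelberg benchmark}

Set $\kappa=2\gamma+2>2$ and $\Delta(i)=f(i+1)-f(i)=\kappa(i+\frac12)-2\gamma x$. The static best response to a volume $i$ and the payoff from leading with this volume are
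\[B(i)=\min\{j\in\N:\Delta(j)>i\},\qquad \ell(i)=u(i,B(i)).\]
We have $B(i)\leq B(i+1)\leq B(i)+1$, and $\ell(i)\to-\infty$ as $i\to\infty$. The following assumption is in force throughout.

\begin{assumption}[No ties]\label{ass}
No $\Delta(i)$ is an integer, $\ell$ has a unique maximiser $I$, and $u(i,j)\neq\ell(I)$ for $j\leq i<I$.
\end{assumption}

For given $\gamma$, this excludes at most countably many $x$, because $u(i,j)-u(i',j')$ is a non-constant affine function of $x$ when $i\neq i'$. Under Assumption \ref{ass}, $u(\cdot,j)$ is strictly increasing up to $B(j)$ and strictly decreasing afterwards. The follower's volume and the payoffs of the leader and of the follower are
\[J=B(I),\qquad L=u(I,J),\qquad F=w(I,J).\]

\begin{proposition}\label{prop:static}
We have $I\geq J$, and $F>L$ if $I>J$. Fix $\gamma$ and let $\mu=2\gamma/(\kappa^2-2)$. As $x\to\infty$,
\[I=\mu(\kappa+1)x+O(\sqrt x),\qquad I-J=\frac{\mu}{\kappa}x+O(\sqrt x),\qquad F-L\sim\mu^2\Big(1+\frac3{2\kappa}\Big)x^2.\]
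In particular, $I>J$ for all sufficiently large $x$.
\end{proposition}
\begin{proof}See Appendix \ref{app:static}.\end{proof}

\section{Nash equilibria of the auction sub-game}\label{sec:nash}

We first define the equilibria that we consider. We then treat the cases $I=J$ and $I>J$ in turn.

\subsection{Markov equilibrium}

Let $S=\lambda_+h$ and $\rho=\lambda_-/\lambda_+$. We measure the remaining time by $s=\lambda_+(h-t)\in[0,S]$. A Markov profile is a pair of measurable maps $\alpha,\beta:[0,S]\times\N^2\to[\rho,1]$. The corresponding intensities are $\lambda_+\alpha(s,Z_{t-})$ and $\lambda_+\beta(s,Z_{t-})$. Let $U(s,z)$ and $W(s,z)$ be the expected payoffs from state $z$ with remaining time $s$. Both functions solve
\begin{equation}\label{ode}
\partial_sV(s,z)=\alpha(s,z)\big(V(s,z+e_1)-V(s,z)\big)+\beta(s,z)\big(V(s,z+e_2)-V(s,z)\big)
\end{equation}
for almost every $s$, with $U(0,\cdot)=u$ and $W(0,\cdot)=w$. Here $e_1=(1,0)$ and $e_2=(0,1)$.

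\begin{definition}
A Markov profile is an \emph{equilibrium} if, for every $z$ and almost every $s$,
\begin{align*}
\alpha(s,z)&\in\operatorname*{arg\,max}_{p\in[\rho,1]}\ p\,\big(U(s,z+e_1)-U(s,z)\big),\\
\beta(s,z)&\in\operatorname*{arg\,max}_{p\in[\rho,1]}\ p\,\big(W(s,z+e_2)-W(s,z)\big).
\end{align*}
It is \emph{symmetric} if $\beta(s,i,j)=\alpha(s,j,i)$.
\end{definition}

By Dynkin's formula, no predictable deviation is then profitable from any $(s,z)$. So for $\lambda_->0$ an equilibrium is an open-loop Nash equilibrium of the sub-game in the sense of \cite{DGMR}. Symmetry means that a player's behaviour depends on the two volumes and not on his name. The initial state need not be symmetric.

\begin{proposition}\label{prop:exist}
Fix $\gamma$, $x$ and $S$.
\begin{enumerate}
\item[(i)] For every $\rho\in[0,1)$, there is a symmetric equilibrium.
\item[(ii)] Consider a sequence of equilibria with parameters $\rho_k\to0$ and targets $(x_k,y_k)\to(x,x)$. Along a subsequence, the values and the laws of $Z_t$ converge to those of an equilibrium with $\rho=0$ and targets $(x,x)$. The convergence of the values is uniform in $s$ for each $z$. The limit is symmetric if all the terms are.
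\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:exist}.\end{proof}

\begin{remark}\label{rem:pos}
Theorems \ref{thm:equal}--\ref{thm:all} are stated for $\lambda_-=0$. By (ii), for fixed $\lambda_+$ and $t$, their bounds hold for $\lambda_->0$ up to an additive error which vanishes as $\lambda_-\to0$, uniformly over the equilibria concerned. In Theorems \ref{thm:equal} and \ref{thm:all}, the same is true if the targets are unequal and both tend to $x$.
\end{remark}

From now on, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $x$.

\subsection{Particular case: $I=J$, no conflict over leadership}

\begin{theorem}\label{thm:equal}
Assume $I=J$ and $\lambda_-=0$. In every equilibrium and for every $Z_0\in\{0,\dots,I\}^2$,
\[\PP\big(Z_h\neq(I,I)\big)\leq C(1+S)^{2I}e^{-S}.\]
\end{theorem}
\begin{proof}See Appendix \ref{app:stop}.\end{proof}

In this case a fast auction clears at the efficient price. Once we know that the players remain in $\{0,\dots,I\}^2$, the result is in the spirit of the common interest theorem of \cite{CKLS}.

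\subsection{Main case: $I>J$}

\paragraph{Informal derivation.} When the volumes in the book are equal and small, the players face a symmetric war of attrition, which leaves both with the leader's payoff. Suppose now that Player $a$ is one lot ahead. He obtains almost $L$ whether he presses on or lets Player $b$ catch up. His choice is therefore decided by the risk of running out of time, which is exponentially small in $s$. By finding the exact polynomial order of this risk, we show that he cannot remain idle. Once he is active, Player $b$ strictly prefers to stay behind.

\begin{theorem}[One lot decides]\label{thm:main}
Assume $I>J$ and $\lambda_-=0$, and consider any symmetric equilibrium.
\begin{enumerate}
\item[(i)] If $Z_0=(\hat n,0)$ with $1\leq\hat n\leq I$, then for all $t\in[0,h]$,
\begin{gather}
\PP\big(Z_t\neq(I,J)\big)\leq C(1+S)^Ie^{-\lambda_+t},\label{early}\\
|U(S,Z_0)-L|+|W(S,Z_0)-F|\leq C(1+S)^Ie^{-S}.\label{pay}
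\end{gather}
\item[(ii)] If $Z_0=(0,0)$, then for all $t\in[0,h]$,
\begin{gather*}
\PP\big(Z_t\neq(0,0)\big)\leq C\big(1+\lambda_+(h-t)\big)^Ie^{-\lambda_+(h-t)},\\
|U(S,Z_0)-L|+|W(S,Z_0)-L|\leq C(1+S)^Ie^{-S}.
\end{gather*}
Moreover, $\PP(Z_h=(0,0))\geq c$ for every $\lambda_+$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

A larger commitment makes the symmetry of the equilibrium unnecessary. Define
\[r^*=\min\{r\in\N:\ u(r,r)>L\}=\min\{r\in\N:\ \gamma(r-x)^2<-L\}.\]

\begin{theorem}\label{thm:all}
Assume $I>J$ and $\lambda_-=0$. Then $2\leq r^*\leq J$. If $Z_0=(\hat n,0)$ with $r^*\leq\hat n\leq I$, the bounds \eqref{early} and \eqref{pay} hold in every equilibrium.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Since $r^*\leq J$, the commitment $r^*$ does not exceed the volume traded in either role. We do not claim that it is the smallest commitment with this property.

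\subsection{Non-uniqueness}

\begin{theorem}\label{thm:multi}
Assume $I>J$ and $Z_0=(0,0)$, and let $\varepsilon>0$. For every sufficiently large $\lambda_+$, there is $\bar\lambda>0$ such that the following holds for all $\lambda_-\in[0,\bar\lambda]$. There are three equilibria whose payoffs are within $\varepsilon$ of $(L,L)$, $(L,F)$ and $(F,L)$ respectively. In the last two, $P^{auc}-P^*_h$ equals $(I-J)/K$ and $-(I-J)/K$ respectively, with probability at least $1-\varepsilon$.
\end{theorem}
\begin{proof}See Appendix \ref{app:multi}.\end{proof}

\section{Numerical values and assessment of the triggering volume}\label{sec:num}

We take $q=0.01$, $h=20$ and $K=10$ as in \cite{DGMR}, so that $\gamma=2$. Table \ref{tab} gives the limits in the above theorems. They are obtained by maximising $\ell$, without any simulation.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
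$x$ & $(I,J)$ & $r^*$ & $P^{auc}-P^*_h$ & Cost of triggering player & Cost of other player\\
\hline\hline
2.1 & (2,2) & -- & 0 & 0.002 & 0.002\\
9.2 & (9,8) & 8 & 0.1 & 0.908 & $-0.512$\\
100.1 & (83,81) & 81 & 0.2 & 75.08 & 56.76\\
1000.1 & (821,804) & 803 & 1.7 & 7811.06 & 6324.24\\
\hline
\end{tabular}
\caption{Limiting outcome of symmetric equilibria when Player $a$ triggers and $1\leq\hat n\leq I$.}\label{tab}
\end{table}

The first row has a target of the size used in \cite{DGMR}, and the effect is absent. At about nine lots, the triggering player pays while the other makes a profit. In the last row, a commitment of one lot has the same limiting effect as a commitment of 821 lots.

\paragraph{The commitment as a coordination device.} Assume $I>J$ and consider symmetric equilibria. In the limit, moving from $\hat n=0$ to $\hat n=1$ leaves the cost of the triggering player unchanged and lowers that of the other by $(F-L)/K$. It also replaces a last-moment rush by an early book. On the other hand, the clearing price differs from the efficient price by $(I-J)/K$, although the two investors have exactly opposite needs.

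\paragraph{The incentive to trigger.} Let $g_a^{\text{first}}$ and $g_a^{\text{second}}$ be the auction costs of Player $a$ when he triggers and when Player $b$ does. In the setting of Theorem \ref{thm:main}(i),
\[g_a^{\text{first}}-g_a^{\text{second}}\longrightarrow\frac{F-L}{K}\qquad\text{as }\lambda_+\to\infty.\]
An exchange therefore cannot fine-tune this difference through $\hat n\in\{1,\dots,I\}$. Suppose also that simultaneous triggers are settled by a coin toss. Then, for fast players, it is not an equilibrium for both to trigger such an auction at the initial time, even if $\hat n=1$, since each gains by leaving it to the other. We do not solve the full triggering game here, as it also involves unbalanced auctions.

\appendix

\section{Proof of Proposition \ref{prop:static}}\label{app:static}

If $B(I)>I$, then $\Delta(I)\leq I<B(I)$. This gives $\ell(I+1)\geq u(I+1,B(I))>\ell(I)$, which is impossible. Hence $J\leq I$. Moreover,
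\begin{equation}\label{FL}
F-L=f(I)-f(J)=(I-J)\big(\tfrac\kappa2(I+J)-2\gamma x\big),
\end{equation}
which is positive when $I>J$ because $\Delta(J)>I\geq0$ and $\Delta$ is increasing.

For $x>0$ we have $|B(i)-(i+2\gamma x)/\kappa|\leq\frac12$. With $i_0=\mu(\kappa+1)x$, it follows that
\[\ell(i)=A-\frac{\kappa^2-2}{2\kappa}(i-i_0)^2+\theta_i\,i,\qquad|\theta_i|\leq\tfrac12,\]
where $A$ does not depend on $i$. The inequality $\ell(I)\geq\ell(\lfloor i_0\rfloor)$ gives $I=i_0+O(\sqrt x)$. The other two estimates follow from $J=(I+2\gamma x)/\kappa+O(1)$ and \eqref{FL}.

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Any profile can be realised as follows. Each player has an independent Poisson clock of unit rate in the scale $s$, and turns a ring into an order with probability $\alpha$ or $\beta$. Since $u$ is quadratic, this gives $|U(s,z)-u(z)|\leq C_S(1+|z|)$. By \eqref{ode}, after enlarging $C_S$,
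\begin{equation}\label{lip}
|\partial_sU(s,z)|\leq C_S(1+|z|).
\end{equation}
The same holds for $W$. The constant depends on $S$, but is uniform over profiles and bounded targets.

\emph{Proof of (ii).} By the Arzel\`a--Ascoli theorem and a diagonal extraction, we may assume that, for each $z$, the values converge uniformly and the controls converge weakly-$*$ in $L^\infty([0,S])$. The integrated form of \eqref{ode} passes to the limit. The limiting values have polynomial growth, so by Dynkin's formula they are the expected payoffs of the limiting controls. On a compact set of times where $U(s,z+e_1)>U(s,z)$, we have $\alpha_k=1$ almost everywhere for large $k$, hence $\alpha=1$. The other sign conditions follow in the same way, and symmetry is preserved. Applying the compactness argument to indicator functions of $Z_t$ gives the convergence of the laws.

\emph{Proof of (i).} As in \cite{HM,JMR}, we smooth the best response. On $\{0,\dots,k\}^2$, set
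\[\alpha(s,z)=\rho+(1-\rho)\min\big\{1,\,k\,(U(s,z+e_1)-U(s,z))^+\big\},\qquad\beta(s,i,j)=\alpha(s,j,i),\]
and set $\alpha=\beta=0$ elsewhere. Equation \eqref{ode} for $U$ becomes a finite, locally Lipschitz system. Its solution is an expected payoff, so it is bounded and exists on $[0,S]$. We have $W(s,i,j)=U(s,j,i)$. Letting $k\to\infty$ as in (ii) gives a symmetric equilibrium.

\section{Where trading stops, and proof of Theorem \ref{thm:equal}}\label{app:stop}

In this appendix and the next, $\rho=0$ and we fix an equilibrium, not necessarily symmetric. Statements about controls and derivatives hold for almost every $s$. A player may always stop trading, so
\begin{equation}\label{stay}
U(s,z)\geq u(z),\qquad W(s,z)\geq w(z).
\end{equation}
Exchanging the players maps equilibria to equilibria, so every statement has a mirror version. We write $\Pi_s$ for a Poisson variable with mean $s$ and set $\psi_d(s)=\PP(\Pi_s\leq d)$, with $\psi_{-1}=0$. For $d\geq0$,
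\begin{equation}\label{psi}
\psi_d'=\psi_{d-1}-\psi_d\leq0,\qquad \psi_{d-1}\leq\frac ds\,\psi_d,\qquad e^{-s}\leq\psi_d\leq(1+s)^de^{-s}.
\end{equation}
We say ``by comparison'' when we use the following fact: if $\varphi$ is absolutely continuous, $\varphi(s_0)\leq0$ and $\varphi'\leq0$ on $\{\varphi>0\}$, then $\varphi\leq0$ after $s_0$.

\subsection{Stable states}

Define
\[M(i,j)=\max_{k\geq i}u\big(k,j\vee B(k)\big),\qquad\bar\ell(j)=\max\{\ell(k):B(k)>j\}.\]
Thus $M(z)\geq u(z)$ is the payoff of Player $a$ if he leads from $z$, and $\bar\ell$ is nonincreasing. If $B(i)\leq j\leq i$, then $i\geq B(j)$, so $u(\cdot,j)$ is strictly decreasing from $i$ on and
\begin{equation}\label{M}
M(i,j)=u(i,j)\vee\bar\ell(j).
\end{equation}
We call $(i,j)$ with $i\geq j$ \emph{stable} if $j\geq B(i)$ and $u(i,j)>\bar\ell(j)$. The state $(I,J)$ is stable.

\begin{lem}\label{lem:stable}
Let $i\geq j$.
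\begin{enumerate}
\item[(a)] If $(i,j)$ is stable, then $M(i+1,j)<u(i,j)$. Moreover, the states $(i,j')$ with $j\leq j'\leq i$ and $(r,r)$ with $r\geq i$ are stable.
\item[(b)] If $i>j$ and $M(i,j+1)>M(i,j)$, then $j\geq B(i)$ and $(i,j+1)$ is stable.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $M(i+1,j)\leq u(i+1,j)\vee\bar\ell(j)<u(i,j)$. The states $(i,j')$ are stable by monotonicity of $u(i,\cdot)$ and $\bar\ell$. Note that $B(k)\leq k$ for all $k\geq i$. Suppose that $(r,r)$ is not stable for some $r>i$. Then $u(r,r)\leq\ell(k)$ for some $k$ with $B(k)>r$, and necessarily $k>r$. We have $\ell(k)\leq u(k,k)$ and $\ell(k)\leq\bar\ell(i)<u(i,i)$. So $u(r,r)\leq u(k,k)$ and $u(r,r)<u(i,i)$ with $i<r<k$. This contradicts the concavity of $r\mapsto u(r,r)=-\gamma(r-x)^2$.

(b) If $j<B(i)$, then $M(i,j+1)=M(i,j)$. Hence $j\geq B(i)$, and \eqref{M} gives $u(i,j+1)>\bar\ell(j)\geq\bar\ell(j+1)$.
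\end{proof}

Let $r_0\leq I$ be the least $r$ such that $(r,r)$ is stable, and let $H=\{(i,j):i\geq j,\ i\geq r_0\}$. By (a), $H$ contains all stable states, and its diagonal points are stable.

\begin{lem}\label{lem:absorb}
\begin{enumerate}
\item[(a)] At a stable state, $\alpha=\beta=0$.
\item[(b)] If $i>j\geq B(i)$ and $(i,j+1)$ is stable, then $\beta=0$ at $(i,j)$.
\item[(c)] From $z\in H$, the process stays in $H$ and $M(Z_t)$ is nonincreasing. In particular, $u(Z_h)\leq M(z)$ almost surely.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: Large volumes.} Fix an integer $R\geq\max(2x,I+1)$. For $i\geq R$ we have $\Delta(i)\geq2i+1+\gamma(i+1)$, so $B(i)\leq i$. We claim that
\begin{equation}\label{far}
\alpha(s,i,j)=0,\qquad\beta(s,i,j)=\mathbf 1_{j<B(i)}\qquad\text{whenever }i\geq j\vee R,
\end{equation}
and that the mirror statement holds. Suppose that both are true on $[0,\sigma]$, which is trivial for $\sigma=0$. For such $(i,j)$ we then have $U(\sigma,i,j)=\E[u(i,Y_i)]$, where $Y_i=j\vee((j+\Pi_\sigma)\wedge B(i))$. Since $Y_{i+1}\leq Y_i+1$ and $Y_i\leq i$,
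\[U(\sigma,i+1,j)-U(\sigma,i,j)\leq2i+1-\Delta(i)\leq-\gamma(i+1).\]
By \eqref{lip}, this difference remains negative up to time $(\sigma+\delta)\wedge S$, for some $\delta>0$ independent of $i$, $j$ and $\sigma$. Up to that time, $\alpha=0$ at all these states. By the mirror argument, $\beta=0$ at $(i,i)$ for $i\geq R$.

We now descend in $j$. If $B(i)\leq j<i$ and nobody moves at $(i,j+1)$, then
\begin{equation}\label{nob}
W(s,i,j+1)=w(i,j+1)<w(i,j)\leq W(s,i,j),
\end{equation}
so $\beta=0$ at $(i,j)$. If $j<B(i)$, let $\varphi=W(\cdot,i,j+1)-W(\cdot,i,j)$. As $\alpha=0$, the function $W(\cdot,i,j+1)$ is nondecreasing, so $\varphi'\geq-\beta\varphi$. Since $\varphi(0)>0$, we get $\varphi>0$ and $\beta=1$. Thus \eqref{far} and its mirror extend by $\delta$, and hence to $[0,S]$. The lemma follows for $i\geq R$, since a move of Player $b$ with $j<B(i)$ leaves $M$ unchanged.

\emph{Step 2: Backward induction.} We treat the finitely many remaining $z=(i,j)\in H$ by decreasing $i+j$, together with their mirror images. Statement (b) at $z$ follows from (a) at $(i,j+1)$, as in \eqref{nob}.

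If $z$ is stable, then (c) at $z+e_1$ and Lemma \ref{lem:stable}(a) give
\[U(s,z+e_1)\leq M(z+e_1)<u(z)\leq U(s,z),\]
so $\alpha=0$. We get $\beta=0$ from the mirror argument if $i=j$, and from (b) and Lemma \ref{lem:stable}(a) if $i>j$. This proves (a) and (c) at $z$.

If $z$ is not stable, then $i>j$ and both successors are in $H$. A move of Player $a$ cannot increase $M$. A move of Player $b$ that increases $M$ is excluded by Lemma \ref{lem:stable}(b) and (b). This proves (c) at $z$.
\end{proof}

\begin{lem}\label{lem:column}
At $(I,j)$ with $j<J$, we have $\alpha=0$ and $\beta=1$.
\end{lem}
\begin{proof}
Start from $(I+1,j)\in H$, and let $\Pi_s$ be the number of rings of Player $b$'s clock. By Lemma \ref{lem:absorb}(c), Player $a$ receives at most $M(I+1,j)=\max_{k>I}\ell(k)<L$. On the event $j+\Pi_s<J$, we have $B(j+\Pi_s)\leq I$, so he receives at most $u(I+1,j+\Pi_s)<u(I,j+\Pi_s)$. Hence
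\begin{equation}\label{col}
U(s,I+1,j)<\E\big[u(I,(j+\Pi_s)\wedge J)\big].
\end{equation}
We descend in $j$, starting from the absorbing state $(I,J)$. Let $\sigma$ be the largest time such that $(\alpha,\beta)=(0,1)$ at $(I,j)$ on $[0,\sigma]$. Then $U(\sigma,I,j)$ is the right-hand side of \eqref{col} at $s=\sigma$. Also $W(\sigma,I,j)<W(\sigma,I,j+1)$, since $w(I,\cdot)$ is strictly increasing up to $J$. Both strict inequalities persist slightly beyond $\sigma$ if $\sigma<S$. Hence $\sigma=S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equal}}

By Lemma \ref{lem:absorb}(a), Lemma \ref{lem:column} and its mirror, the process stays in $\{0,\dots,I\}^2$. In this box $u(i,j)\leq u(i,I)\leq L$, and $u=L$ only at $(I,I)$, because $B(I)=I$. So $D=L-U$ satisfies $D(S,Z_0)\geq c\,\PP(Z_h\neq(I,I))$.

It remains to show that $D(\cdot,i,j)\leq C\psi_d$ with $d=2I-i-j$. This follows from Lemma \ref{lem:column} and its mirror if $i=I$ or $j=I$. At any other state, let $D_1$ and $D_2$ be the values of $D$ at the two successors. By induction they are at most $C\psi_{d-1}$, and optimality of $\alpha$ gives $D'\leq D_1-D+\beta(D_2-D)$. Thus $D'\leq C\psi_d'$ on $\{D>C\psi_d\}$. We take $C\geq D(0)$ and conclude by comparison.

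\section{Proofs of Theorems \ref{thm:main} and \ref{thm:all}}\label{app:main}

We assume $I>J$ and write $z^*=(I,J)$ and $\Gamma=F-L>0$.

\subsection{The relevant states}

Set
\[\cO=\{(i,j):j\leq i\leq I,\ u(i,j)\leq L\},\qquad\cO^+=\{(i,j)\in\cO:i>j\}.\]
The set $\cO^+$ contains $z^*$. It also contains $(i,0)$ for $1\leq i\leq I$, since $u(i,0)\leq\ell(i)$.

\begin{lem}\label{lem:O}
\begin{enumerate}
\item[(a)] If $j\leq i\leq I$ and $(i,j)\notin\cO$, then $j>B(i)$ and $(i,j)$ is stable.
\item[(b)] If $(i,j)\in\cO$ and $i<I$, then $(i+1,j)\in\cO^+$.
\item[(c)] If $z=(i,j)\in\cO\setminus\{z^*\}$, then $j<J$, $u(z)<L$ and $w(z)<F$.
\item[(d)] We have $2\leq r^*=r_0\leq J$, and $(r,r)\in\cO$ if and only if $r<r^*$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $u(i,j)>L\geq\ell(i)\vee\bar\ell(j)$.

(b) Otherwise (a) gives $i\geq j>B(i+1)\geq B(j)$. Then $u(i+1,j)<u(i,j)\leq L$, a contradiction.

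(c) If $J\leq j\leq i\leq I$, then $B(j)\leq J\leq i$. Hence $u(i,j)\geq u(I,j)\geq L$, and $u(i,j)=L$ only at $z^*$. So $j<J$, and $w(z)=u(j,i)\leq u(j,I)<u(J,I)=F$. The inequality $u(z)<L$ follows from Assumption \ref{ass} if $i<I$, and from $j<J$ if $i=I$.

(d) For $J\leq r\leq I$, we have $(r,r)\notin\cO$ by (c), so $(r,r)$ is stable by (a). For $r<J$ we have $\bar\ell(r)=L$. Together with (a), this shows that $(r,r)$ is stable if and only if $u(r,r)>L$. Only $r^*\geq2$ remains to be proved. By (a), $r^*>B(r^*)\geq0$. If $r^*=1$, then $B(1)=0$, so $\Delta(k)>2k+1$ for all $k$ and $f(I)>f(0)+I^2$. This gives $L=IJ-f(I)<-f(0)=\ell(0)$, a contradiction.
\end{proof}

\subsection{The risk of running out of time}

We introduce the two deficits and an exponent:
\[D=L-U,\qquad G=F-W,\qquad d(i,j)=\max(I-i,\,J-1-j).\]
At a given state $z$, the subscripts $1$ and $2$ refer to $z_1=z+e_1$ and $z_2=z+e_2$. Both deficits solve \eqref{ode}. Player $a$ uses $\alpha=1$ if $D>D_1$ and $\alpha=0$ if $D<D_1$. Player $b$ compares $G$ with $G_2$ in the same way. In particular,
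\begin{equation}\label{opt}
\alpha(D_1-D)\leq D_1-D,\qquad\beta(G_2-G)\leq0.
\end{equation}

\begin{proposition}\label{prop:key}
There are $c,C,s_*>0$, depending only on $\gamma$ and $x$, with the following properties.
\begin{enumerate}
\item[(a)] Let $z=(i,j)\in\cO^+\setminus\{z^*\}$. Assume that the equilibrium is symmetric or that $i\geq r^*$. Then on $[0,S]$, at $z$,
\begin{equation}\label{key}
c\psi_{I-i}\leq D\leq C\psi_{d(z)},\qquad cD\leq G\leq CD.
\end{equation}
If $z_2\notin\cO^+$, then $\beta(s,z)=0$ for $s\geq s_*$.
\item[(b)] Let $z=(r,r)$ with $r<r^*$, and assume that the equilibrium is symmetric. Then on $[0,S]$, at $z$,
\[c\psi_{I-r-1}\leq D\leq C\psi_{I-r},\qquad\int_s^S\alpha(\sigma,z)\,d\sigma\leq C\psi_{I-r}(s).\]
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on decreasing $i+j$. There are finitely many states, so the constants may change at each of them. If $i=I$, Lemma \ref{lem:column} shows that $D$ and $G$ both lie between positive multiples of $\PP(j+\Pi_s<J)=\psi_{J-1-j}$. Since $z_2\in\cO^+$, this gives (a).

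In Steps 1 to 3, $z=(i,j)\in\cO^+$ and $p=I-i\geq1$. By Lemma \ref{lem:O}, $z_1\in\cO^+\setminus\{z^*\}$. Also $z_2\neq z^*$.

\medskip
\emph{Step 1: Player $b$ does not catch up.} We show that there is a constant $s_z$ such that $\beta=0$ for $s\geq s_z$, unless $z_2\in\cO^+$. If $z_2\in\cO^+$, we set $s_z=0$. If $z_2\notin\cO$, the claim holds with $s_z=0$ by Lemmas \ref{lem:O}(a) and \ref{lem:absorb}(b).

The remaining case is $z_2=(i,i)$ with $i<r^*$, so the equilibrium is symmetric. Let $k=p-1$. Since $j=i-1$ and $i<J<I$, we have $d(z_1)=k\geq1$. By induction, there are constants $0<c_1\leq C_1$ such that
\[c_1\psi_k\leq D_1\leq C_1\psi_k,\qquad G_1\leq C_1\psi_k,\qquad D_2\geq c_1\psi_k.\]
By symmetry, $U=W$ at $z_2$, so $G_2=\Gamma+D_2>\Gamma$. We may take $c_1\leq D(0)$. Since $\psi_k$ is nonincreasing, $D\geq c_1\psi_k$ by comparison. Consequently,
\[D'\geq-\alpha D+\beta(c_1\psi_k-D)\geq-\alpha D+c_1\psi_k-D.\]
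By \eqref{psi}, the ratio $Q=D/\psi_k$ satisfies
\[Q'\geq c_1-\alpha Q-\frac ks\,Q.\]
Choose a constant $s_0\geq2kC_1/c_1$ with $C_1\psi_k(s_0)\leq\Gamma/2$. For $s\geq s_0$ we have $Q'\geq c_1/2-C_1\alpha$ on $\{Q\leq C_1\}$. On $\{Q>C_1\}$ we have $D>D_1$, so $\alpha=1$. In both cases, $(Q\wedge C_1)'\geq c_1/2-C_1\alpha$. Integrating, we obtain
\begin{equation}\label{active}
\int_{s_0}^{s}\alpha\geq\frac{c_1}{2C_1}(s-s_0)-1.
\end{equation}
So Player $a$ is active at a positive average rate.

By \eqref{opt}, for $s\geq s_0$,
\begin{equation}\label{Gdec}
G'\leq\alpha(\Gamma/2-G).
\end{equation}
If $G\geq\Gamma$ throughout $[s_0,s]$, then \eqref{Gdec} and \eqref{stay} give $\int_{s_0}^s\alpha\leq2(F-w(z))/\Gamma$. By \eqref{active}, this bounds $s$ by a constant. Let $s_z$ be a larger constant. If $S\geq s_z$, there is $\sigma\in[s_0,s_z]$ with $G(\sigma)<\Gamma$. By \eqref{Gdec} and comparison, after $\sigma$,
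\[G\leq G(\sigma)\vee\frac\Gamma2<\Gamma<G_2.\]
Hence $\beta=0$ after $s_z$.

\medskip
\emph{Step 2: Lower bound and comparison of the deficits.} At every successor to which the process can move, $D$ and $G$ are nonnegative. Thus $D'\geq-(\alpha+\beta)D$, and likewise for $G$. With \eqref{stay}, we get
\[e^{-2s}D(0)\leq D(s)\leq D(0),\qquad e^{-2s}G(0)\leq G(s)\leq G(0).\]
Both initial values are positive by Lemma \ref{lem:O}(c). So \eqref{key} holds for $s\leq s_z$.

From now on, $s\geq s_z$. Then either $\beta=0$ or $z_2\in\cO^+$. For small $c$ and large $C$, the functions $G-cD$ and $CD-G$ are nonnegative at time $s_z$ and at the successors in use. They solve \eqref{ode}, so they remain nonnegative.

Next, for small $c$, we have $D(s_z)\geq c\psi_p(s_z)$, $D_1\geq c\psi_{p-1}$, and $D_2\geq c\psi_p$ if $z_2\in\cO^+$. On $\{D<c\psi_p\}$,
\[D'\geq\alpha c(\psi_{p-1}-\psi_p)\geq c\psi_p'.\]
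Hence $D\geq c\psi_p$ by comparison.

\medskip
\emph{Step 3: Upper bound.} Write $d=d(z)$. Suppose first that $z_2\in\cO^+$. Since $d(z_1),d(z_2)\leq d$, the functions $D_1$, $D_2$ and $G_2$ are at most $C_2\psi_d$ for some constant $C_2$. Take $C\geq\max(2C_2,C_2/c)$ such that $D(s_z)\leq C\psi_d(s_z)$. On $\{D>C\psi_d\}$ we have $D>D_1$ and $G\geq cD>G_2$, so $\alpha=\beta=1$. There,
\[D'=D_1+D_2-2D\leq-D\leq-C\psi_d\leq C\psi_d',\]
and we conclude by comparison.

Suppose now that $z_2\notin\cO^+$. Then $J-j\leq I-i$. Indeed, either $j=i-1$ and we use $J<I$, or $z_2\notin\cO$ and $j\geq B(i)\geq J-(I-i)$. It follows that $d(z_1)=d-1$. Since $\beta=0$, \eqref{opt} gives $D'\leq C\psi_{d-1}-D$. By \eqref{psi} and comparison, $D\leq C\psi_d$ for large $C$. This proves (a).

\medskip
\emph{Step 4: Equal volumes.} Let $z=(r,r)$ with $r<r^*$, and let $k=I-r-1$. Then $z_1\in\cO^+\setminus\{z^*\}$ and $d(z_1)=k$. By symmetry, $\alpha=\beta$ at $z$ and $D_2=G_1-\Gamma$. Take $c\leq D(0)$ such that $D_1\geq c\psi_k$. On $\{D<c\psi_k\}$ we have $\alpha=\beta=0$, so $D'=0$. Hence $D\geq c\psi_k$ by comparison.

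Choose a constant $s_0$ after which $D_1+G_1\leq\Gamma/2$. For $s\geq s_0$ we have $D_2<0<D$, so $D'\leq D_1-D$. As in Step 3, this and $D\leq D(0)$ give $D\leq C\psi_{k+1}$. Finally, for $s\geq s_0$,
\[D'=\alpha(D_1+G_1-\Gamma-2D)\leq-\alpha\Gamma/2.\]
So $\int_s^S\alpha\leq2D(s)/\Gamma\leq C\psi_{k+1}(s)$. As $\alpha\leq1$, this bound extends to $s<s_0$ with a larger $C$.
\end{proof}

\subsection{Conclusion}

Let $Z_0=(\hat n,0)$ be as in Theorem \ref{thm:main}(i) or Theorem \ref{thm:all}. Since $d(Z_0)\leq I$, the bound \eqref{pay} follows from \eqref{key} and \eqref{psi}. Suppose that $s=S-\lambda_+t\geq s_*$. The state $z^*$ is absorbing. By Lemmas \ref{lem:column} and \ref{lem:O}(b) and Proposition \ref{prop:key}(a), the process stays in $\cO^+$ until time $t$. The Markov property then gives
\begin{equation}\label{markov}
C\psi_I(S)\geq D(S,Z_0)=\E[D(s,Z_t)]\geq c\,e^{-s}\,\PP(Z_t\neq z^*).
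\end{equation}
This is \eqref{early}. Since $\PP(Z_t\neq z^*)$ is nonincreasing in $t$ and at most one, the bound extends to $s<s_*$ with a larger $C$. The inequalities for $r^*$ are in Lemma \ref{lem:O}(d).

Now let $Z_0=(0,0)$, with a symmetric equilibrium. Then $U=W$ at $(0,0)$, and
\[\PP\big(Z_t=(0,0)\big)=\exp\Big(-2\int_{\lambda_+(h-t)}^S\alpha(\sigma,0,0)\,d\sigma\Big).\]
Theorem \ref{thm:main}(ii) follows from Proposition \ref{prop:key}(b) with $r=0$.

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

Take a symmetric equilibrium. By Theorem \ref{thm:main}(ii) and Remark \ref{rem:pos}, its payoffs are close to $(L,L)$. We modify it at the state $(0,0)$ only. This state is never revisited, so the equilibrium conditions elsewhere are unaffected. Write
\[X(s)=U(s,1,0)=W(s,0,1),\qquad Y(s)=W(s,1,0)=U(s,0,1),\]
and let $U$ and $W$ without arguments denote the values at $(0,0)$.

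\medskip
\emph{Step 1: A time at which symmetry can be broken.} Let $\eta=\Gamma/10$. We use Propositions \ref{prop:key} and \ref{prop:exist}(ii), and the fact that $I>r^*\geq2$. They give a constant $s_1\geq s_*$ with the following property. For fixed $S>s_1+1$ and all small enough $\rho$, on $[s_1,S]$,
\[|Y-F|\leq\eta,\qquad|U(\cdot,z)-L|\leq\eta\quad\text{for }z\in\{(0,0),(1,0),(2,0),(1,1)\}.\]
On this interval $Y-X\geq8\eta$, and $|X'|\leq4\eta$ by \eqref{ode}. While $U<X$, both players have full intensity at $(0,0)$, so $U'=X+Y-2U\geq6\eta$. Since $U$ varies by at most $2\eta$, there is $s_2\in[s_1,s_1+1]$ with $U(s_2)=W(s_2)\geq X(s_2)$.

\medskip
\emph{Step 2: An asymmetric equilibrium.} For $s\geq s_2$, redefine $U$ as the solution of the Lipschitz equation
\[U'=\max_{p\in[\rho,1]}p\,(X-U)+\rho(Y-U).\]
At $(0,0)$, set $\alpha=1$ if $X>U$ and $\alpha=\rho$ otherwise, and set $\beta=\rho$. Player $a$ is then optimising. We have $W'=\alpha(Y-W)+\rho(X-W)$, so
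\[(W-U)'=(\alpha-\rho)(Y-X)-(\alpha+\rho)(W-U).\]
Hence $W\geq U$. On $\{W<X\}$ we therefore have $\alpha=1$ and $W'\geq Y-X>X'$. By comparison, $W\geq X$ on $[s_2,S]$. So $\beta=\rho$ is optimal, and the modified profile is an equilibrium.

\medskip
\emph{Step 3: Its outcome.} Fix $S$ and take any sequence $\rho\to0$. Along a subsequence, $s_2$ converges, and so do the symmetric and the modified equilibria, as in Appendix \ref{app:exist}. The two limits agree except at $(0,0)$ after $s_2$, where the modified one has $\beta=0$. There $D'=\alpha(D_1-D)$, with $0\leq D_1\leq C\psi_{I-1}$.

By Proposition \ref{prop:key}(b), $D(s_2)$ lies between two positive constants. Since $D'\geq-\alpha D$ and $D'\leq D_1-D$, we obtain $D(s_1+1)\geq c$ and $D(S)\leq C\psi_I(S)$. Until the remaining time is $s_1+1$, the process stays in the finite set $\cO^+\cup\{(0,0)\}$. As in \eqref{markov}, it has reached $z^*$ by then with probability at least $1-C\psi_I(S)$. The payoffs are therefore within $C\psi_I(S)$ of $(L,F)$.

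These constants do not depend on $S$ or on the subsequence. Choosing first $S$ large and then $\rho$ small gives the second equilibrium of the theorem. The third is its mirror image.

\end{document}
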